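# Branch elimination and exact primal reformulations for three classes of bilevel problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bilevel problems with a smooth convex lower level. Helou, Santos and Simões replaced the lower level by an explicit equation in the original variables and recovered solutions in the limit. They assumed a unique follower's response, the Mangasarian–Fromovitz constraint qualification (MFCQ) and, for local solutions, a uniform radius of minimality. We construct one equation in the original variables, computed by sums, products and maxima, that is exact near every point at which MFCQ holds. Neither uniqueness nor a radius is needed. Variants are exact without any constraint qualification in two cases: polynomial data with a closed bilevel feasible set, and linear lower-level constraints with a constant rational matrix. In the last case the equation has polynomial size. In the other two, its size is at most a polynomial multiple of the cost of testing whether a polytope, given by its vertices, contains the origin. It is polynomial if linear programming is strongly polynomial, as recently announced. The main tool is a theorem that removes all branching from an algebraic membership test for a closed set.

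**Keywords** Bilevel optimization · Nonsmooth optimization · Exact reformulation · Algebraic circuits

**Mathematics Subject Classification** 90C30 · 90C26 · 14P10

## 1 Introduction

This paper deals with *bilevel optimization*, in which a leader chooses $x\in\mathbb R^n$ and a follower answers with a solution $y\in\mathbb R^m$ of a problem parametrized by $x$. When that problem is convex, it is customary to replace it by its KKT conditions. The multipliers then become variables, and the resulting problem may have local minimizers that are not local solutions of the bilevel problem [8].

Helou, Santos and Simões [11] addressed this with a reformulation that is *primal*, since its only variables are $x$ and $y$, and *explicit*, since its constraints involve no inner optimization. It replaces the lower level by the stationarity equation of a penalty function with parameter $\tau$. Their main results [11, Theorems 2 and 3] assume a compact constraint region, a single-valued and upper semicontinuous response, and MFCQ at the limit. As $\tau\to0$, limits of global minimizers are then global solutions. Limits of local minimizers are local solutions, provided that the radius of minimality stays bounded away from zero. We show in Sect. 4.1 that this proviso cannot be removed from their theorem, even for linear data.

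Our first contribution is a reformulation that is primal, explicit and *exact* near every point at which MFCQ holds (Theorem 2). One problem replaces the sequence, and local solutions at such points correspond in both directions. The assumptions of uniqueness, semicontinuity, compactness and uniform radius disappear.

The second contribution removes MFCQ as well, for two classes of problems (Theorem 3). For polynomial data it suffices that the bilevel feasible set be closed. This follows from the standing assumptions of [11], and it is necessary for any exact primal reformulation with continuous constraints. For lower-level constraints $Ay\le b(x)$ with a constant rational matrix $A$, nothing further is needed.

The substance of both theorems is their bound on the number of operations in the new constraint. For constraints $Ay\le b(x)$ the bound is polynomial. In the other two cases it is a polynomial multiple of the cost $\Gamma$ of a linear feasibility test on real data, and polynomial size is impossible unless $\Gamma$ is polynomial (Sect. 4.2). We prove that $\Gamma$ is polynomial if linear programming has a strongly polynomial algorithm. Such an algorithm is announced in the recent preprint [18]. We have not checked that work, so we keep its conclusion as an explicit hypothesis wherever we use it.

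The exact reformulations known to us lack at least one of these features. The value function [17], the Moreau envelope [2] and the regularized gap function [16] are defined by an inner optimization. The closest results are the Lagrange multiplier expressions of Nie, Wang, Ye and Zhong [13], which are primal and explicit but need a nonsingularity condition on the constraints to be exact. For general constraints $Ay\le b(x)$, Nie, Ye and Zhong [14] use a disjunction over the bases of $A$, of which there may be exponentially many. Finally, every closed semialgebraic set has a description by polynomials, maxima and minima, by the finiteness theorem [6, Theorem 2.7.2], but that theorem gives no polynomial bound on its size.

Our third contribution supplies such a bound. If membership in a closed subset of $\mathbb R^\nu$ is decided by a circuit of $T$ arithmetic operations and sign tests, then the set is the zero set of a function computed by $O(\nu^2T)$ sums, differences, products and maxima (Theorem 1).

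Several ingredients are borrowed. Gabrielov and Vorobjov [9] approximate definable sets using a number of separated scales governed by the dimension. Imitating infinitesimal or generic quantities by repeated squaring is standard in real complexity theory [5, 7]; see also the test sequences of [10]. Lemma 1 uses the pigeonhole argument of Siegel's lemma, and Lemma 3 is a form of the classical optimality test of [1, 4]. Branch-free versions of particular combinatorial algorithms were built in [12].

**ROADMAP** Section 2 states the problem, the computational model and the results that we quote. Section 3 contains the construction and its analysis. Section 4 presents examples and limitations, and Sect. 5 concludes.

**NOTATION** We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and $t_+=\max\{t,0\}$. The *norm* $|h|_1$ of a polynomial $h$ is the sum of the moduli of its coefficients. Constants in $O(\cdot)$ are absolute, except in Sect. 4.1.

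## 2 Preliminaries

We study the problem

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad C(x,y)\le0,\quad y\in\mathcal R(x),\tag{P-bilevel}$$

where

$$\mathcal R(x):=\arg\min_{y\in\Omega(x)}f(x,y),\qquad \Omega(x):=\{y:\ c^{\rm in}(x,y)\le0,\ c^{\rm eq}(x,y)=0\}.$$

The functions $F$ and $C$ are locally Lipschitz. The functions $f$, $c^{\rm in}$ and $c^{\rm eq}$ are of class $C^2$, and the last two have $q$ and $s$ components. Put

$$\mathcal S:=\{(x,y):C(x,y)\le0,\ y\in\Omega(x)\},\qquad \mathcal G:=\{(x,y)\in\mathcal S:y\in\mathcal R(x)\}.$$

Whenever $(x,y)\in\mathcal S$, we assume that $f(x,\cdot)$ and each $c_i^{\rm in}(x,\cdot)$ are convex and that $c^{\rm eq}(x,\cdot)$ is affine. A local solution is a local minimizer of $F$ on $\mathcal G$. We seek an explicit function $\Psi$ for which (P-bilevel) is equivalent to

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad C(x,y)\le0,\quad\Psi(x,y)=0.\tag{P-exact}$$

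**Definition 1** A *test circuit* is a finite list of gates. Each gate is an input, the constant $1$, the sum, difference or product of two earlier gates, or the sign, in $\{-1,0,1\}$, of an earlier gate. The *size* is the number of gates, and the last gate is the output. The circuit *decides* the set on which its output vanishes. A *max-circuit* is defined in the same way, with the maximum of two earlier gates in place of the sign.

A max-circuit can also form minima and absolute values, and all its gates are locally Lipschitz functions of the inputs.

Suppose that one input of a max-circuit is $1/b$, with $b>0$. We can store each gate as a fraction whose denominator is a power of $b$, using the usual rules and $\max\{u/v,u'/v'\}=\max\{uv',u'v\}/(vv')$. This gives a max-circuit, larger by a constant factor, that takes $b$ as an input and returns the old output times a fixed nonnegative power of $b$. We call this *clearing the denominator* $b$.

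We quote three results. An *algorithm* is deterministic and uses the four arithmetic operations and comparisons.

**(Q1)** [5, Chapter 18] An algorithm that makes at most $t$ steps on real inputs of a given length, counting the reading of the input, can be simulated by a test circuit of size $t^{O(1)}$. Numbers are stored as fractions. A call to a subroutine can be replaced by a circuit for that subroutine.

**(Q2)** [3, Theorem 14.16] Let $W\subset\mathbb R^2$ be the projection of a subset of $\mathbb R^{\nu+2}$ defined by a Boolean combination of sign conditions on $M$ real polynomials of degree at most $d\ge2$. Then $W$ is defined by a Boolean combination of sign conditions on polynomials of degree $(Md)^{O(\nu)}$. If the given coefficients are integers of bit length at most $b$, the new ones are integers of bit length $b(Md)^{O(\nu)}$.

**(Q3)** [15] Linear programs with rational data can be solved in a number of steps polynomial in the bit length of the constraint matrix.

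Some statements use the following hypothesis, which any strongly polynomial algorithm for linear programming provides (see [18]).

**(SP)** Some algorithm finds an optimal solution of every solvable linear program with rational data, in a number of steps polynomial in the numbers of variables and constraints.

Let $\Gamma(k)$ be the least size of a test circuit that decides whether the convex hull of $k$ given points of $\mathbb R^k$ contains the origin. We call this the *hull test*. The number $\Gamma(k)$ is finite by Carathéodory's theorem. Smaller instances are handled by repeating points and adding zero coordinates.

Now fix a test circuit with $\nu$ inputs, size $T$ and $\ell$ sign gates. If the values of the sign gates are frozen at $\sigma\in\{-1,0,1\}^\ell$, every gate becomes an integer polynomial in the inputs. Let $\mathcal H$ be the set of all polynomials obtained in this way. Induction on the gates gives

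$$\deg h\le d/2,\qquad |h|_1\le2^{d/2}\qquad(h\in\mathcal H),\qquad\text{where } d:=2^T.\tag{1}$$

Let $h_{\sigma,i}\in\mathcal H$ be the argument of the $i$-th sign gate. It depends only on $\sigma_1,\dots,\sigma_{i-1}$. Hence $\sigma$ is the true sign vector at an input exactly when $\operatorname{sgn}h_{\sigma,i}=\sigma_i$ there for all $i$.

When a circuit is used to decide a set, we may assume that its last gate is a sign gate. For $\delta>0$, replace every sign gate by the continuous function

$$\operatorname{sgn}_\delta(t):=\min\{1,(t/\delta-1)_+\}-\min\{1,(-t/\delta-1)_+\}.$$

It equals $0$ for $|t|\le\delta$ and $\operatorname{sgn}t$ for $|t|\ge2\delta$. Let $t_1,\dots,t_\ell$ be the arguments of these gates in the resulting *soft run* at an input $w$, and define

$$e(w,\delta):=\max\Big\{|t_\ell|,\ \max_{i\le\ell}\min\{|t_i|,(2\delta-|t_i|)_+\}\Big\}.\tag{2}$$

Clearing the denominator $\delta$ yields a max-circuit $\hat e$ of size $O(T)$ and an integer $\kappa\ge0$ such that $\hat e(w,\delta)=\delta^\kappa e(w,\delta)$ for all $\delta>0$.

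If $e(w,\delta)=0$, then every $t_i$ is either zero or of modulus at least $2\delta$. The soft run therefore coincides with the true run, and the output is zero. The converse fails when the circuit tests a nonzero number that is small compared with $\delta$. The idea is that $e(w,\delta)$ then indicates how far $\delta$ must be reduced.

## 3 A construction and its theoretical analysis

Algorithm 1 turns this idea into a max-circuit. We allow some of the $\nu$ inputs to be *parameters*, fixed at arbitrary real values and omitted from the notation. The remaining inputs form the vector $w$, and $Z$ denotes the set of those $w$ at which the output vanishes. Throughout this section,

$$r:=\nu+2,\qquad E:=(rd)^r.$$

---

**Algorithm 1:** Branch elimination

**Step 0.** Given $w$ and $\tau\in(0,1/2]$, take the power of two $p$ from Lemma 2 and set $\delta_0=\tau^p/(1+\|w\|^2)$.

**Step 1.** For $j=0,\dots,2r-1$, set $\delta_{j+1}=\min\{\delta_j^{\,p},\ |\hat e(w,\delta_j)|\}$.

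**Step 2.** Return the value $\Phi_\tau(w)$ obtained from $\delta_{2r}$ by clearing the denominator $1+\|w\|^2$.

---

Exponentially many polynomials may be tested by the circuit, and their values may be arbitrarily small. A linear number of rounds nevertheless suffices, because these values cannot occupy many widely separated scales.

**Lemma 1** *Let $g_1,h_1,\dots,g_r,h_r$ be integer polynomials in $\nu$ variables, of degree at most $d$ and norm at most $2^d$. There is no point of $\mathbb R^\nu$ at which the quotients $t_i=|g_i/h_i|$ are defined and satisfy*

$$0<t_1\le1/2,\qquad 0<t_{i+1}\le t_i^E\quad(1\le i<r).$$

**Proof** Suppose that such a point exists. After changing signs, $t_i=g_i/h_i$ there. Order the vectors $a\in\{0,\dots,E-1\}^r$ by the integer $\sum_i a_iE^{i-1}$, and write $t^a=\prod_it_i^{a_i}$.

Iterating $t_i\le t_{i-1}^{E-1}t_{i-1}$ gives $t_i\le t_1\prod_{j<i}t_j^{E-1}$. Passing from $a$ to its successor multiplies $t^a$ by $t_i/\prod_{j<i}t_j^{E-1}\le1/2$, for some $i$. Thus each $t^a$ exceeds the sum of all later ones. Consequently, the $2^{E^r}$ subsets of these numbers have pairwise distinct sums.

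On the other hand, $t^a=\pi_a/\prod_ih_i^{E-1}$, where $\pi_a=\prod_ig_i^{a_i}h_i^{E-1-a_i}$. Put $B=rdE$. Each $\pi_a$ has degree less than $B$ and norm at most $2^{B-3}$, since $rd\ge3$. Also $E^r\le2^B$. A subset sum of the $\pi_a$ is therefore described by at most $B^\nu$ integer coefficients of modulus at most $2^{2B-3}$. So there are at most $2^{2B^{\nu+1}}$ such sums. This is a contradiction, because

$$2B^{\nu+1}=2(rd)^{r-1}E^{r-1}<E^r.\qquad\square$$

The next lemma is where closedness enters. It says that treating tiny numbers as zero never causes a point of $Z$ to be rejected.

**Lemma 2** *There is an absolute integer constant $\gamma$ such that $p=2^{\gamma\nu T}$ exceeds $E$ and has the following property. If $Z$ is closed, there is $\bar\delta>0$ such that $\sigma_\ell=0$ whenever $0<\delta\le\bar\delta$, $w\in Z$, $\delta\|w\|^2\le1$, and*

$$\sigma_ih_{\sigma,i}(w)\ge\delta\ \text{ if }\sigma_i\ne0,\qquad |h_{\sigma,i}(w)|\le\delta^p\ \text{ if }\sigma_i=0.\tag{3}$$

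*If there are no parameters, one can take $\bar\delta\ge2^{-p}$.*

**Proof** Let $W$ consist of the pairs $(\delta,\eta)$, with $\delta>0$ and $\eta\ge0$, for which some $w\in Z$ with $\delta\|w\|^2\le1$ and some $\sigma$ with $\sigma_\ell\neq0$ satisfy (3) with $\eta$ in place of $\delta^p$.

The set $Z$ is defined by sign conditions on the $h_{\sigma,i}$, of which there are $2^{O(T)}$. By (1) and (Q2), $W$ is defined by sign conditions on finitely many nonzero polynomials $g(\delta,\eta)$ of degree at most $\Delta=2^{O(\nu T)}$. Let $c(g)$ be the least modulus of a nonzero coefficient of $g$, and put

$$\bar\delta:=\min_g\frac{c(g)}{2|g|_1}\le\frac12 .$$

Without parameters the coefficients are integers, and (Q2) gives $\log_2(1/\bar\delta)\le2^{O(\nu T)}$.

Fix $\delta\le\bar\delta$, and suppose that the slice $\{\eta:(\delta,\eta)\in W\}$ is nonempty. It is closed, since $\{w\in Z:\delta\|w\|^2\le1\}$ is compact. It does not contain $0$: otherwise $\sigma$ would be the true sign vector at a point of $Z$, which forces $\sigma_\ell=0$. So it has a least element $\eta>0$. One of the polynomials $g$ vanishes at $(\delta,\eta)$, for otherwise slightly smaller numbers would also lie in the slice.

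Write $g=\sum_jg_j(\delta)\eta^j$, and let $j$ be the first index for which $g_j$ is not the zero polynomial. Isolating the lowest term of $g_j$ gives

$$|g_j(\delta)|\ge\delta^\Delta\big(c(g)-\delta|g|_1\big)\ge c(g)\delta^\Delta/2.$$

If $\eta\le1$, the equation $g(\delta,\eta)=0$ gives $|g_j(\delta)|\le|g|_1\eta$. Hence $\eta\ge\bar\delta\delta^\Delta\ge\delta^{\Delta+1}$, and this bound is trivial if $\eta>1$.

Choose $\gamma$ so that $p>\max\{E,\Delta+1\}$ and so that $2^{-p}\le\bar\delta$ in the parameter-free case. Then $(\delta,\delta^p)\notin W$, which is the assertion. $\square$

We can now prove the result on which all our reformulations rest.

**Theorem 1** *Suppose that a test circuit with $\nu$ inputs and size $T$ decides a closed set $Z$. Then Algorithm 1 defines a max-circuit of size $O(\nu^2T)$, whose inputs are $w$, $\tau$ and the parameters, and there is $\bar\tau\in(0,1/2]$ such that*

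$$Z=\{w:\Phi_\tau(w)=0\}\qquad\text{for all }\tau\in(0,\bar\tau].$$

*If there are no parameters, one can take $\bar\tau=1/2$.*

**Proof** Each of the $2r$ rounds uses $O(T)$ gates for $\hat e$ and $\log_2p=O(\nu T)$ squarings. This gives the size bound. Moreover, $\Phi_\tau(w)=0$ if and only if $\delta_{2r}=0$.

Suppose that $\delta_{2r}=0$. Since $\delta_0>0$, there is $j$ with $\delta_j>0=\delta_{j+1}$. Then $e(w,\delta_j)=0$, and so $w\in Z$, as observed at the end of Sect. 2.

Conversely, choose $\bar\tau\le1/2$ with $\bar\tau^p\le\bar\delta$. Let $\tau\le\bar\tau$ and $w\in Z$, and assume that $\delta_{2r}>0$. Then all the $\delta_j$ are positive. They decrease, so $\delta_j\le\bar\delta$ and $\delta_j\|w\|^2\le1$. We claim that for each $j<2r$ there is $h_j\in\mathcal H$ with

$$\delta_{j+1}\le|h_j(w)|\le2\delta_j.\tag{4}$$

Write $\delta=\delta_j$. There are two cases.

i) Some $h\in\mathcal H$ satisfies $\delta^p<|h(w)|<2\delta$. Then (4) holds with $h_j=h$.

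ii) No such $h$ exists. We follow the soft run gate by gate. As long as the earlier soft signs lie in $\{-1,0,1\}$, the next argument $t_i$ is the value of a member of $\mathcal H$. Thus either $|t_i|\le\delta^p$ and its soft sign is $0$, or $|t_i|\ge2\delta$ and its soft sign is $\operatorname{sgn}t_i$. The soft signs therefore form a vector $\sigma$ that satisfies (3), with $t_i=h_{\sigma,i}(w)$. Lemma 2 gives $\sigma_\ell=0$. By (2),

$$\delta_{j+1}\le e(w,\delta)=\max\{|h_{\sigma,i}(w)|:\sigma_i=0\}\le\delta^p,$$

and (4) holds for a polynomial that attains the maximum.

Now (4) gives $0<|h_0(w)|\le2\tau^p\le1/2$ and, for $j\le2r-3$,

$$0<|h_{j+2}(w)|\le2\delta_{j+1}^{\,p}\le\delta_{j+1}^{\,p-1}\le|h_j(w)|^E.$$

The $r$ polynomials $h_0,h_2,\dots,h_{2r-2}$ have integer coefficients as polynomials in all $\nu$ inputs. Taken with denominators equal to $1$, they contradict Lemma 1. $\square$

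To apply Theorem 1 we need membership tests that are correct at all *real* points, whereas (Q3) and (SP) concern rational data. Lemma 1 also closes this gap.

**Proposition 1**

*(a) Given an integer matrix $U$ and a real vector $u$, one can decide whether $u=U\alpha$ for some $\alpha\ge0$ in a number of steps polynomial in the bit length of $U$.*

*(b) If (SP) holds, then $\Gamma(k)$ is bounded by a polynomial in $k$.*

**Proof** In both cases we must decide whether the linear program

$$\min_{\alpha\ge0}\ \|U\alpha-u\|_1\tag{5}$$

has value zero. In (a), let $w=u$. In (b), let $w$ list the entries of the matrix $P$ whose columns are the given points, and take $U=\binom{P}{\mathbf 1^T}$ and $u=\binom01$. Let $\nu$ be the length of $w$.

By (Q3) or (SP), some solver returns an optimal $\alpha$ for every rational $w$ within polynomially many steps. We run it on real inputs too, stopping it if it exceeds this bound or is about to divide by zero. By (Q1), it is simulated by a test circuit of polynomial size $T$, to which we attach $\mathcal H$, $d$, $r$ and $E$ as above.

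*Approximate solutions.* Suppose that (5) has value zero at $w$, and let $\epsilon'=\|w'-w\|_1<1$. The value at $w'$ is at most $\epsilon'$. In case (b), any minimizer at $w'$ therefore has $\|\alpha\|_1\le2$. In both cases, any minimizer at $w'$ has cost at most $3\epsilon'$ at $w$.

Call $w'$ *generic* if no nonzero member of $\mathcal H$ vanishes at it. Near a generic point all sign gates are constant, so the solver follows the same path as at the nearby rational points. Its output at $w'$ is thus a limit of its outputs at rational points. Hence it is nonnegative and has cost at most $3\epsilon'$ at $w$.

*Generic points.* Put $D=d^{\nu+1}$ and $w(t)=w+(t^d,t^{d^2},\dots,t^{d^\nu})$. Let $0<t_1\le D^{-2}$ and $t_{i+1}=t_i^{4DE}$. We claim that one of $w(t_1),\dots,w(t_r)$ is generic.

Let $h\in\mathcal H$ be nonzero. Since $\deg h<d$, distinct monomials of $h(w+\cdot)$ give distinct powers of $t$. Thus $h(w(t))=\sum_{j<D}b_j(w)t^j$ is a nonzero polynomial in $t$. By (1), the $b_j$ are integer polynomials of degree at most $d$ and norm at most $2^d$.

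If this sum vanishes at some $t\in(0,D^{-2}]$, its two terms of largest modulus are nonzero and their moduli are within a factor $D$ of each other. If their indices are $j<j'$, then

$$t^{2D}\le t^D/D\le|b_j(w)/b_{j'}(w)|\le Dt\le t^{1/2}.$$

If none of the points $w(t_i)$ were generic, we would obtain $r$ such quotients. The first would be at most $1/2$, and each later one at most the $E$-th power of its predecessor. This contradicts Lemma 1.

*The test.* Write (5) in standard form, splitting the residual into positive and negative parts. Gaussian elimination converts any feasible point into a basic feasible solution of no greater cost in polynomially many steps. By Cramer's rule, the cost of a basic solution is a quotient of two integer polynomials in $w$. After enlarging $T$ polynomially if necessary, these have degree at most $d$ and norm at most $2^d$.

Start with $\epsilon=1/2$ and perform the following round at most $r$ times.

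1. Set $t_1=\min\{D^{-2},\epsilon/(3\nu)\}$ and run the solver at $w(t_1),\dots,w(t_r)$.
2. Reject if no output is a nonnegative vector of cost at most $\epsilon$ at $w$.
3. Otherwise convert such an output into a basic solution at $w$, of cost $\omega\le\epsilon$. Accept if $\omega=0$, and replace $\epsilon$ by $\omega^E$ if not.

Reject if all $r$ rounds end without acceptance.

Acceptance is always correct. If (5) has value zero, then rejection in item 2 is excluded by the preceding paragraphs, since $\|w(t_i)-w\|_1\le\epsilon/3$. Lemma 1 excludes $r$ successive positive costs, so the test accepts. All exponents have polynomial bit length, so repeated squaring keeps the number of steps polynomial. This proves (a), and (b) follows by (Q1). $\square$

For polynomial data, hull tests decide lower-level optimality without any constraint qualification. In this case let $L$ be the sum of $n$, $m$, the number of polynomials in $C,f,c^{\rm in},c^{\rm eq}$, their total number of monomials and their largest degree.

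**Lemma 3** *If $C,f,c^{\rm in},c^{\rm eq}$ are polynomials, then $\mathcal G$ is decided by a test circuit of size $L^{O(1)}\Gamma(m+q)$ whose parameters are their coefficients.*

**Proof** First reject $(x,y)$ if it is not in $\mathcal S$. Otherwise write $c_i=c_i^{\rm in}(x,\cdot)$ and

$$V_i:=\{v\in\mathbb R^m:\nabla c_i(z)^Tv=0\text{ for all }z\in\mathbb R^m\}.$$

Equating the coefficients of this polynomial in $z$ to zero describes $V_i$ by a linear system, which is computable in $L^{O(1)}$ steps.

If $c_i$ is constant on a segment $[y,y+v]$, then $v\in V_i$. Indeed, $c_i$ is a polynomial, so it is constant on the whole line. Convexity then gives $c_i(y)\ge c_i(z)+\nabla c_i(z)^T(y+tv-z)$ for all $z$ and all real $t$, which forces $\nabla c_i(z)^Tv=0$.

We maintain a subspace $V$, with orthogonal projector $\Pi$, and a set $I$ of indices active at $y$. They satisfy two invariants:

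- $\Omega(x)\subset y+V$;
- the equality constraints, and the active inequality constraints outside $I$, vanish on $y+V$.

Initially $V$ is the null space of the equality constraints and $I$ contains all active indices.

Suppose that $0\in\operatorname{conv}\{\Pi\nabla c_i(y):i\in I\}$. With at most $q$ further hull tests, we find an inclusion-minimal $J\subset I$ with the same property. The corresponding weights $\alpha_i$ are all positive. For $z\in\Omega(x)$,

$$0\ge\sum_{i\in J}\alpha_ic_i(z)\ge\sum_{i\in J}\alpha_i\nabla c_i(y)^T(z-y)=0.$$

So each $c_i$ with $i\in J$ vanishes on the convex set $\Omega(x)$, and hence $\Omega(x)\subset y+V_i$. We replace $V$ by $V\cap\bigcap_{i\in J}V_i$ and $I$ by $I\setminus J$. Both invariants are preserved.

After at most $q$ such steps, $0\notin\operatorname{conv}\{\Pi\nabla c_i(y):i\in I\}$. We then accept if and only if

$$0\in\operatorname{conv}\big(\{\Pi\nabla_yf(x,y)\}\cup\{\Pi\nabla c_i(y):i\in I\}\big).$$

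Near $y$, the set $\Omega(x)$ coincides with $\{z\in y+V:c_i(z)\le0,\ i\in I\}$. The displayed inclusion is the Fritz John condition for minimizing $f(x,\cdot)$ on that set, so it is necessary for optimality. It is also sufficient, because the weight of the objective must be positive and the problem is convex.

The procedure uses $O(q^2+1)$ hull tests and $L^{O(1)}$ other steps, so (Q1) completes the proof. $\square$

For general smooth data we use the same constraint qualification as [11].

**Definition 2** MFCQ holds at $(x,y)\in\mathcal S$ if the vectors $\nabla_yc_j^{\rm eq}(x,y)$ are linearly independent and some $v$ orthogonal to all of them satisfies $\nabla_yc_i^{\rm in}(x,y)^Tv<0$ for every active index $i$.

The next theorem is the exact counterpart of [11, Theorems 2 and 3].

**Theorem 2** *For each $(m,q,s)$ there is a max-circuit $\Phi$ of size $(m+q+s+1)^{O(1)}\Gamma(m+q)$ with the following property. For every problem (P-bilevel) with these dimensions, the function*

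$$\Psi:=\Phi\big(\nabla_yf,\ \nabla_yc^{\rm in},\ \nabla_yc^{\rm eq},\ c^{\rm in},\ c^{\rm eq}\big)$$

*is locally Lipschitz, and the feasible set of (P-exact) lies between $\mathcal G$ and $\mathcal S$. If MFCQ holds at $(x^*,y^*)\in\mathcal S$, then:*

*(a) the feasible sets of (P-exact) and (P-bilevel) coincide near $(x^*,y^*)$;*

*(b) $(x^*,y^*)$ is a local minimizer of (P-exact) if and only if it is a local solution of (P-bilevel);*

*(c) if $(x^*,y^*)$ is a global minimizer of (P-exact), it is a global solution of (P-bilevel).*

*Under (SP), the size of $\Phi$ is polynomial in $m+q+s$.*

**Proof** Let $Z$ consist of the tuples $(g_0,\dots,g_q,g'_1,\dots,g'_s,c,c')$, with $g_i,g_j'\in\mathbb R^m$, $c\in\mathbb R^q$ and $c'\in\mathbb R^s$, such that $c\le0$, $c'=0$, and some $(\alpha,\beta)\neq0$ satisfies

$$\alpha\ge0,\qquad\alpha_ic_i=0\ \ (1\le i\le q),\qquad\sum_{i=0}^q\alpha_ig_i+\sum_{j=1}^s\beta_jg_j'=0.\tag{6}$$

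Since $(\alpha,\beta)$ can be normalized, $Z$ is closed.

To decide $Z$, first check that $c\le0$ and $c'=0$. Then accept if the $g'_j$ are linearly dependent. Otherwise project $g_0$, and the $g_i$ with $c_i=0$, onto the orthogonal complement of the $g'_j$, and apply the hull test.

By (Q1) and Theorem 1 with $\tau=1/2$, and after clearing the denominator $2$, the set $Z$ is the zero set of a max-circuit $\Phi$ of the stated size. The function $\Psi$ is locally Lipschitz because the data are $C^2$. The feasible set of (P-exact) consists of the points of $\mathcal S$ that satisfy the lower-level Fritz John conditions, so it contains $\mathcal G$.

By Motzkin's theorem of the alternative, MFCQ fails at a point of $\mathcal S$ exactly when (6) has a nonzero solution with $\alpha_0=0$. This is again a closed condition. Hence MFCQ holds at all points of $\mathcal S$ near $(x^*,y^*)$. At these points the Fritz John conditions are the KKT conditions, which imply $y\in\mathcal R(x)$ by convexity. This proves (a), and (b) follows.

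In (c), the point lies in $\mathcal G$ by (a), and it minimizes $F$ over a superset of $\mathcal G$. The last assertion follows from Proposition 1(b). $\square$

For two classes of problems the constraint qualification can be dropped.

**Theorem 3** *In each of the following cases, the feasible set of (P-exact) is exactly $\mathcal G$. The two problems therefore have the same local and global solutions for every $F$.*

*(a) The functions $C,f,c^{\rm in},c^{\rm eq}$ are polynomials and $\mathcal G$ is closed. Here $\Psi$ is a suitable max-circuit in $x$, $y$, the coefficients and $\tau$, of size $L^{O(1)}\Gamma(m+q)$, and $\tau$ is any sufficiently small positive number. If the coefficients are rational and their bit length is added to $L$, one can take $\tau=1/2$. Under (SP), the size is polynomial in $L$.*

*(b) The lower-level constraints are $Ay\le b(x)$, with a constant rational matrix $A$. Here $\Psi=\Phi(\nabla_yf,\ Ay-b(x))$, for a suitable max-circuit $\Phi$ of size polynomial in the bit length of $A$. Hypothesis (SP) is not needed.*

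**Proof** For (a), apply Theorem 1 to the circuit of Lemma 3. Rational coefficients can be made integral by multiplying each polynomial by a positive integer. They can then be built from the constant $1$ by doubling, addition and subtraction, so that no parameters remain. The last assertion follows from Proposition 1(b).

For (b), let $a_i$ be the rows of $A$. The constraints are linear and $f(x,\cdot)$ is convex, so the KKT conditions characterize optimality. Thus a point with $C(x,y)\le0$ lies in $\mathcal G$ exactly when $(\nabla_yf(x,y),Ay-b(x))$ belongs to

$$Z:=\big\{(g,c):c\le0,\ -g\in\operatorname{cone}\{a_i:c_i=0\}\big\}.$$

This set is the union, over all index sets $I$, of the polyhedra $\{c\le0,\ c_I=0,\ -g\in\operatorname{cone}\{a_i:i\in I\}\}$. It is therefore closed. After scaling the generators $a_i$ to integer vectors, Proposition 1(a) and (Q1) give a parameter-free test circuit of polynomial size that decides $Z$. Theorem 1 with $\tau=1/2$ completes the proof. $\square$

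**Comparison of hypotheses.** In [11], the map $\mathcal R$ is upper semicontinuous with compact values on the closed set of feasible leader's choices, so $\mathcal G$ is closed. For polynomial data, Theorem 3(a) thus removes uniqueness, MFCQ and the uniform radius at once. Both theorems also allow upper-level constraints that depend on $y$. Since an equation is a pair of inequalities, Theorem 3(b) covers the toll-setting problems of [11, Sect. 4.2], which lie outside the theory of that paper.

## 4 Examples

### 4.1 A linear problem with spurious limits

Let $c_1=y_2-y_1$, $c_2=y_2+y_1$ and $c_3=y_2+2y_1-x$, and consider

$$\min\ x+14(y_2-y_1)\quad\text{s.t.}\quad|x|\le1,\quad y\in\arg\min\{-y_2:\ c_1,c_2,c_3\le0,\ |y_1|,|y_2|\le1\}.$$

The point $(-1/2,-3/4)$ is strictly feasible for the follower, so MFCQ holds on all of $\mathcal S$. The unique response is $y_1=y_2=\min\{x,0\}/3$. The objective therefore equals $x$ on $\mathcal G$, and the only local solution has $x=-1$. By Theorem 2 or Theorem 3, the same is true of (P-exact).

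The reformulation of [11] imposes $\nabla_y\Theta=0$, where $\Theta=\mu^2(f-\rho)+v$, the function $v$ is the sum of the squared constraint violations, and $\mu=(1-v/\tau^2)_+$. Fix $\rho>1$ and put $t_0=\tau^2/(4\rho)$.

Consider the region $x\ge0$, $|y_1|,|y_2|<1$. A stationary point there has $\mu>0$: otherwise $\nabla_yv=0$, so $v=0$ by convexity, and $\mu=1$. The equation becomes

$$\sum_{i=1}^3(c_i)_+\nabla_yc_i=(0,t),\qquad t=\frac{\mu^2}{2+4\mu(\rho-f)/\tau^2}>0.\tag{7}$$

For a given $t>0$, the first equation says that $y$ minimizes the convex function $-y_2+\sum_i(c_i)_+^2/(2t)$. Substitution shows that it is solved by

$$y=t\Big(-\theta,\frac{1-\theta}2\Big),\qquad c_+=t\Big(\frac{1+\theta}2,\frac{1-3\theta}2,\theta\Big),\qquad\theta=\frac{(1-2x/t)_+}7.$$

This solution is unique, because all minimizers share the same vector $c_+$ and the positive values $c_1,c_2$ determine $y$.

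At this solution $f<0$, so the fraction in (7) is at most $t_0$. For $t\in(0,t_0]$ we have $v\le t^2$ and $|f|\le t$, so the fraction equals $t_0(1+O(\tau^2))$, uniformly in $x$. For small $\tau$, the intermediate value theorem shows that (7) is solvable for every $x\ge0$. All its solutions have $t=t_0(1+O(\tau^2))$ and $y=O(\tau^2)$. At these solutions the objective equals

$$x+7t+(t-2x)_+=\tfrac{15}2t_0+\big|x-\tfrac12t_0\big|+O(\tau^2t_0).$$

Its minimum over the compact set of feasible points with $0\le x\le t_0$ and $|y_1|,|y_2|\le1/2$ is therefore attained where all these bounds are strict. We obtain local minimizers of the subproblems of [11] that converge to the origin as $\tau\to0$. The origin is not a local solution, and it even admits a feasible direction of linear descent.

### 4.2 The dependence on the hull test

Let the leader's variable be a list $x=(x_1,\dots,x_k)$ of points of $\mathbb R^k$, and let the follower solve

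$$\min_{(z,t)\in\mathbb R^k\times\mathbb R}\ t\quad\text{s.t.}\quad x_i^Tz\le t\quad(1\le i\le k).$$

The data are polynomial and MFCQ holds everywhere, so $\mathcal G$ is closed by Theorem 2. By the KKT conditions, $(z,t)=0$ is optimal exactly when $0\in\operatorname{conv}\{x_1,\dots,x_k\}$.

The identity $\max\{a,b\}=b+(a-b)\operatorname{sgn}(1+\operatorname{sgn}(a-b))$ converts a max-circuit into a test circuit of comparable size. Any max-circuit of size $M$ whose zero set is this $\mathcal G$ thus gives $\Gamma(k)=O(M)$. Consequently, the reformulations of Theorems 2 and 3(a) can always be made of polynomial size if and only if $\Gamma$ is polynomially bounded.

### 4.3 Discussion

MFCQ cannot simply be deleted from Theorem 2. The problems $\min\{y:y^2\le0\}$ and $\min\{y:y_+^3\le0\}$ have the same first-order data at $y=0$, but this point solves only the first of them. Closedness cannot be deleted from Theorem 3(a), since the feasible set of (P-exact) is closed whenever $\Psi$ is continuous.

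Our results concern exact arithmetic. Algorithm 1 uses few operations, but it produces numbers of extremely small magnitude. We do not claim that (P-exact) is well conditioned, that it satisfies a constraint qualification, or that it competes with the method of [11] in floating-point computation.

## 5 Final remarks

We have replaced the approximate primal reformulation of [11] by a single explicit equation in the same variables. It is exact near every point at which MFCQ holds. Its variants are exact everywhere for polynomial problems with a closed feasible set and for linear lower-level constraints with a constant rational matrix. The size is polynomial in the last case, and in the other two under (SP).

We do not know whether the repeated squarings in Algorithm 1 are necessary. An exact primal reformulation of polynomial size and moderate degree would be the natural next step towards numerical use.
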